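# A Short Proof of the Tracking Bounds for Contractive Power Control over Finite-State Markov Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Lau studied scaled gradient power control over a finite-state Markov channel with average sojourn time $\overline N$. They gave explicit $\mathcal O(1/\overline N)$ bounds on the probability of leaving a limit region and on the mean and mean-square tracking errors. We give a short proof of all three bounds, with the same constants, under the hypothesis from which their proof starts: each update contracts the distance to the current Nash equilibrium by a factor $\beta<1$. Up to a vanishing term, the error is dominated by a weighted sum of independent Bernoulli variables, and the bounds follow from its mean and variance. We derive the contraction from their Hessian condition, provided that the equilibrium is a fixed point of the update and that the condition holds on the segment from the iterate to the equilibrium. Two examples show that the bounds can fail if either proviso is omitted. We also recover their optimal scaling matrices, for their surrogate tracking cost, without dynamic programming.

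## I. Introduction

Distributed power control in interference networks is often modeled as a noncooperative game. For a fixed channel with sufficiently weak interference, iterative water-filling and gradient projection converge to the Nash equilibrium (NE) [2], [3]. Under fading, however, the NE moves while the algorithm runs. Cheng and Lau [1] addressed three questions for a finite-state Markov channel (FSMC).

- How often does the iterate lie outside a region around the equilibria?
- How do the tracking errors depend on the average sojourn time $\overline N$?
- Which scaling of the gradient is best for tracking?

Their main result [1, Theorems 1 and 2] answers the first two. Its proof cuts time into stages on which the channel is constant, averages products of contraction factors over the random stage lengths, and expands the square of a sum of such products.

Several other works concern moving equilibria. Alpcan and Başar [4] had studied power control through a hybrid system model. Chen, Lau and Cheng [5] extended the results of [1] to network utility maximization. For general time-varying contractions, Bernstein and Dall'Anese [6, Theorem 1] unroll a one-step error recursion. Their steady-state bound uses the largest drift of the fixed point, so it does not improve with $\overline N$. Vlaski, Rizk and Sayed [7, Theorem 1] use the second moment of the drift in a random walk model. Their bound for drift of nonzero mean scales as $(1-\beta)^{-2}$ in the contraction factor $\beta$, whereas the leading mean-square term in [1] scales as $(1-\beta)^{-1}$.

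We use the standard one-step recursion, as in [6], together with one observation: *the indicators of a channel change in successive slots are independent Bernoulli variables.* The constants of [1] then come from the mean and variance of a linear combination of these indicators. Stages, sojourn-time distributions and random products are not needed. The argument also controls the error in every slot, whereas the calculation in [1] concerns the ends of stages.

One point about hypotheses must be made at the outset. The theorems of [1] are stated under a condition on Hessians, and their proof begins by asserting that this condition makes the iteration a contraction toward the current NE. We prove the bounds for every iteration with this contraction property. We also prove the property itself, under two conventions implicit in the switched system model of [1]. Without those conventions the statements are false. In particular, they can fail when the Lagrange multiplier is updated with an arbitrary constant stepsize.

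Section II fixes the model, and Section III states the main theorem. Section IV treats the scaling matrices, Section V gives the two examples, and Section VI concludes. The whole proof of the main theorem is Appendix A.

*Notations:* $\|\cdot\|_2$ is the Euclidean or spectral norm. For $\mathbf x=(\mathbf x_1,\dots,\mathbf x_K)$, the block-maximum norm is $\|\mathbf x\|=\max_k\|\mathbf x_k\|_2$. The componentwise positive part is $[\cdot]^+$, and $\mathbf 1$ is the all-ones vector.

## II. System Model

### A. Multicarrier Interference Network

There are $K$ links and $N_F$ subcarriers. On subcarrier $s$, the power gain from transmitter $j$ to receiver $k$ is $g_{kj}^{(s)}\ge0$, with $g_{kk}^{(s)}>0$. The noise power is $\sigma^2>0$. At a power profile $\mathbf x\ge\mathbf 0$, the received power and the rate of link $k$ are

$$
\rho_k^{(s)}=\sigma^2+\sum_j g_{kj}^{(s)}x_j^{(s)},\qquad
C_k(\mathbf x)=\sum_s\log\frac{\rho_k^{(s)}}{\rho_k^{(s)}-g_{kk}^{(s)}x_k^{(s)}} .
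$$

The gradient of $C_k$ in $\mathbf x_k$, and the derivative of that gradient in $\mathbf x_j$, are

$$
\nabla_kC_k=\Big(\frac{g_{kk}^{(s)}}{\rho_k^{(s)}}\Big)_s,\qquad
\partial^2_{kj}C_k=-\operatorname{diag}_s\Big(\frac{g_{kk}^{(s)}g_{kj}^{(s)}}{(\rho_k^{(s)})^2}\Big). \tag{1}
$$

### B. Finite-State Markov Channel

The gains in slot $n\ge0$ are determined by the state $q(n)$ of a finite ergodic Markov chain. In [1], each of the $K^2N_F$ channel coefficients independently keeps its value with probability $\nu$. Hence, for every state $q$,

$$
\Pr\{q(n)\ne q\mid q(n-1)=q\}=\theta,\qquad \theta=1-\nu^{K^2N_F}=1/\overline N. \tag{2}
$$

The main theorem uses only that this probability is the same for all $q$. The initial distribution is arbitrary.

### C. Power Control Game

Link $k$ maximizes $C_k$ over $\Omega_k=\{\mathbf x_k\ge\mathbf 0:\mathbf 1^T\mathbf x_k\le P_{k,\max}\}$. As in [1], the game is assumed to have a unique NE $\bar{\mathbf p}^{(q)}$ in each state $q$. We write

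$$
\bar{\mathbf p}(n)=\bar{\mathbf p}^{(q(n))},\qquad \delta=\max_{q,r}\|\bar{\mathbf p}^{(q)}-\bar{\mathbf p}^{(r)}\|.
$$

## III. Switched System Modeling and Convergence Analysis

### A. Scaled Gradient Projection

Starting from a fixed feasible $\mathbf p(0)$, the algorithm of [1] sets

$$
\mathbf p_k(n+1)=\Big[\mathbf p_k(n)+\mathbf D_k^{-1}(n)\big(\nabla_kC_k(\mathbf p(n))-\lambda_k(n+1)\mathbf 1\big)\Big]^+ . \tag{3}
$$

Here $C_k$ uses the gains of slot $n$, and the scaling matrix $\mathbf D_k(n)$ is positive definite. The multiplier rule proposed there, with stepsize $\alpha$, is

$$
\lambda_k(n+1)=\big[\lambda_k(n)-\alpha\big(P_{k,\max}-\mathbf 1^T\mathbf p_k(n)\big)\big]^+. \tag{4}
$$

### B. Switched System Model

The analysis in [1] regards (3) as a switched system whose entire state is $\mathbf p(n)$ and whose active subsystem has the current NE as its equilibrium. Let $\mathscr T_n(\mathbf x)$ be the right side of (3), for all $k$, with $\mathbf x$ in place of $\mathbf p(n)$ and with the gains, scalings and multipliers held fixed. The contraction modulus of [1], evaluated at $\mathbf x$, is

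$$
\beta_k(\mathbf D;\mathbf x)=\big\|\mathbf I+\mathbf D^{-1}\partial^2_{kk}C_k(\mathbf x)\big\|_2+\sum_{j\ne k}\big\|\mathbf D^{-1}\partial^2_{kj}C_k(\mathbf x)\big\|_2. \tag{5}
$$

The next assumption makes the conventions of this model explicit.

**Assumption 1 (Switched System Model).** There is a constant $\beta<1$ such that, almost surely, in every slot $n$:

- (a) $\mathscr T_n(\bar{\mathbf p}(n))=\bar{\mathbf p}(n)$;
- (b) $\beta_k(\mathbf D_k(n);\mathbf x)\le\beta$ for all $k$ and all $\mathbf x$ on the segment from $\bar{\mathbf p}(n)$ to $\mathbf p(n)$.

**Lemma 1 (Contraction).** *Under Assumption 1, almost surely,*

$$
\|\mathbf p(n+1)-\bar{\mathbf p}(n)\|\le\beta\,\|\mathbf p(n)-\bar{\mathbf p}(n)\|\qquad\text{for all } n\ge0. \tag{6}
$$

*Proof:* See Appendix A. ∎

**Remark 1.** By the Karush–Kuhn–Tucker conditions, (a) holds when the scalings are diagonal and the multipliers equal those of the current NE. There is also a local rule for which (b) alone gives (6). Take $\mathbf D_k(n)$ to be a multiple of $\mathbf I$, and let $\lambda_k(n+1)$ be the least nonnegative number for which $\mathbf p_k(n+1)\in\Omega_k$. Then (3) is a gradient step followed by Euclidean projection onto $\Omega_k$. This map fixes the NE, and the proof of Lemma 1 applies with the projection in place of $[\cdot]^+$.

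### C. Region Stability and Tracking Errors

As in the proofs of [1], the error is measured after an update, against the NE of the channel used in that update.

**Definition 1 (Performance Measures).** Let $e(n)=\|\mathbf p(n+1)-\bar{\mathbf p}(n)\|$. The limit region is

$$
\mathcal L=\bigcup_q\{\mathbf x:\|\mathbf x-\bar{\mathbf p}^{(q)}\|\le\delta\}. \tag{7}
$$

The steady-state exit probability, expected absolute error and mean-square error are

$$
P_{\rm Region}=\limsup_{n\to\infty}\Pr\{\mathbf p(n)\notin\mathcal L\},\quad
\mathrm{EAE}=\limsup_{n\to\infty}\mathbb E\,e(n),\quad
\mathrm{MSE}=\limsup_{n\to\infty}\mathbb E\,e(n)^2 .
$$

The set (7) is the one displayed in [1, Theorem 1] and used in its proof, although the accompanying text there calls it a convex hull. If $\delta=0$, it is a single point, which a convergent iteration need never reach. We therefore take $\delta>0$ in statements about $\mathcal L$.

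**Theorem 1 (Region Stability and Tracking Errors; [1, Theorems 1 and 2]).** *Let the channel satisfy (2). Suppose that (6) holds almost surely with a constant $\beta\in[0,1)$, as it does under Assumption 1. Then*

$$
P_{\rm Region}\le\min\Big\{1,\frac{\beta}{(1-\beta)\overline N}\Big\}\qquad(\text{if }\delta>0), \tag{8}
$$

$$
\mathrm{EAE}\le\frac{\delta\beta}{(1-\beta)\overline N},\qquad
\mathrm{MSE}\le\frac{\delta^2\beta^2\big(2\beta+(1-\beta)\overline N\big)}{(1-\beta^2)(1-\beta)\overline N^{2}}. \tag{9}
$$

*Proof:* See Appendix A. ∎

The bounds (9) are the explicit ones in [1, Appendix B]. The scalings may depend on the channel and on the past in any way, as long as (6) holds. The same method also improves the order of (8).

**Corollary 1 (Second-Order Region Bound).** *Under the hypotheses of Theorem 1, with $\delta>0$,*

$$
P_{\rm Region}\le\frac{\beta^2}{(1-\beta)^3\,\overline N^{2}},
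$$

*and $P_{\rm Region}=0$ if $\beta<1/2$.*

*Proof:* See Appendix B. ∎

**Remark 2.** The error before the update, $\|\mathbf p(n)-\bar{\mathbf p}(n)\|$, is handled by the same calculation, with weights $1,\beta,\beta^2,\dots$ in (12). The bounds (9) then hold with the numerator factors $\delta\beta$ and $\delta^2\beta^2$ replaced by $\delta$ and $\delta^2$.

**Remark 3.** For arbitrary multipliers, including (4), put $r(n)=\|\mathscr T_n(\bar{\mathbf p}(n))-\bar{\mathbf p}(n)\|$. Under (b) alone, (6) and (11) hold with $r(n)$ added on the right. If the $r(n)$ are integrable, taking expectations gives

$$
\mathrm{EAE}\le\frac{\delta\beta/\overline N+\limsup_n\mathbb E\,r(n)}{1-\beta}.
$$

## IV. Tracking Error Optimization

The scaling matrices in [1] are chosen to minimize a surrogate for the tracking error. Call a maximal run of slots with the same channel state a *stage*. Let $N_m$ be the length of stage $m$, and let $\delta_{m,m+1}$ be the distance between its NE and the next one. Let $\phi_m$ be the largest value of $\beta_k(\mathbf D_k(n);\mathbf p(n))$ over all links and all slots of the stage. The surrogate starts at $\tilde e(1)=\|\mathbf p(0)-\bar{\mathbf p}(0)\|$ and obeys

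$$
\tilde e(m+1)=\tilde e(m)\,\phi_m^{N_m}+\delta_{m,m+1}. \tag{10}
$$

**Problem 1 (Surrogate Tracking Cost).** Fix a nondecreasing function $G$, and let $m(n)$ be the stage containing slot $n$. Among scaling policies with all $\phi_m<1$, minimize

$$
\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb E\,G\big(\tilde e(m(n))\big).
$$

In [1] this is treated as a Markov decision process, after rounding $\tilde e$ upward. A pathwise comparison suffices, with or without rounding. With the gains of state $q$, put

$$
c_k(q)=\sum_{j\ne k}\max_s\frac{g_{kj}^{(s)}}{g_{kk}^{(s)}},\qquad c(q)=\max_kc_k(q).
$$

**Theorem 2 (Optimal Scaling; [1, Theorems 3 and 4]).**

1. *Fix $q$, $k$ and $\mathbf x\ge\mathbf 0$. Some positive definite $\mathbf D$ satisfies $\beta_k(\mathbf D;\mathbf x)<1$ if and only if $c_k(q)<1$. In that case the unique minimizer is $\mathbf D=-\partial^2_{kk}C_k(\mathbf x)$, and the minimum is $c_k(q)$.*
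2. *Suppose that $c(q)<1$ for all $q$. Every policy that minimizes $\max_k\beta_k(\mathbf D_k(n);\mathbf p(n))$ in each slot solves Problem 1. One such policy is $\mathbf D_k(n)=-\partial^2_{kk}C_k(\mathbf p(n))$.*

*Proof:* See Appendix C. ∎

**Remark 4.** Like the results of [1], Theorem 2 concerns the modulus at the current iterate. It does not by itself give (6), as Example 2 shows. A related local choice does give (6). Take $\mathbf D_k(n)=\lambda_k(n+1)\operatorname{diag}_s(g_{kk}^{(s)}/\rho_k^{(s)})$, with $\lambda_k(n+1)>0$ chosen to spend the power budget exactly. Then (3) becomes

$$
\mathbf p_k(n+1)=\big[\lambda_k(n+1)^{-1}\mathbf 1-\mathbf z_k\big]^+,\qquad
z_k^{(s)}=\frac{\sigma^2+\sum_{j\ne k}g_{kj}^{(s)}p_j^{(s)}(n)}{g_{kk}^{(s)}} .
$$

This is water-filling, which fixes the NE. As observed in [3], it is the Euclidean projection of $-\mathbf z_k$ onto $\{\mathbf y\ge\mathbf 0:\mathbf 1^T\mathbf y=P_{k,\max}\}$. Since $\mathbf z_k$ is $c_k(q)$-Lipschitz in $\mathbf p(n)$, Theorem 1 applies with $\beta=\max_qc(q)$ whenever this number is less than $1$.

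## V. Numerical Examples and Discussions

The following examples explain the two parts of Assumption 1. Both have $K=1$, $N_F=2$ and $\sigma^2=1$.

### A. The Fixed Point Condition

**Example 1.** Let $P_{\max}=2$, and let all gains lie in $[1.1,1.3]$. Run (3) and (4) with $\mathbf D=\mathbf I$, $\alpha=10$, $\mathbf p(0)=\mathbf 0$ and $\lambda(0)=1$.

Suppose that $\mathbf p(n)=\mathbf 0$ and $\lambda(n)\le20$. Then $\lambda(n+1)=0$ and $\mathbf p(n+1)\in[1.1,1.3]^2$, so $\lambda(n+2)\in[2,6]$. Since $1.3+1.3/2.21<2$, it follows that $\mathbf p(n+2)=\mathbf 0$. Thus $\mathbf p(n)=\mathbf 0$ for every even $n$, on every channel path.

The equilibria lie in $[0.93,1.07]^2$, so $\delta<0.2$, and each has norm at least $\sqrt2$. On $[0,1.3]^2$ the modulus (5) is at most $0.8$, so (b) holds. Nevertheless $P_{\rm Region}=1$ and $\mathrm{EAE}\ge\sqrt2$ for every $\overline N$. Hence (a) cannot be omitted.

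### B. The Segment Condition

**Example 2.** Let $P_{\max}=3$. Suppose that the channel can jump from gains $(1,\tfrac12)$ to gains $(\tfrac12,1)$. The corresponding equilibria are $(2,1)$ and $(1,2)$. Use $\mathbf D(n)=-\partial^2C(\mathbf p(n))$. The modulus at $\mathbf p(n)$ is then $0$, and (9) with $\beta=0$ would give $\mathrm{EAE}=0$.

After the jump, however, (3) maps $(2,1)$ to $[(6-16\lambda,\ 3-4\lambda)]^+$. Reaching $(1,2)$ would require both $\lambda=5/16$ and $\lambda=1/4$. By continuity, there is $\eta>0$ such that $\max\{e(n-1),e(n)\}\ge\eta$ whenever this jump occurs at slot $n$. The jump has positive stationary probability, so $\mathrm{EAE}>0$.

This holds for every multiplier rule, including one that satisfies (a). Hence (b) cannot be replaced by a bound at $\mathbf p(n)$ alone.

## VI. Conclusions

For an iteration that contracts toward the current NE, the three tracking bounds of Cheng and Lau follow from the mean and variance of one weighted Bernoulli sum. Their Hessian condition supplies the contraction under Assumption 1, and their optimal scaling for the surrogate cost follows from the triangle inequality and monotonicity. Conditions on $\alpha$ under which the joint recursion (3)–(4) tracks the NE require a separate analysis, which we have not given.

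## Appendix A: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* This is the usual mean value argument for block contractions [8]. Let $\mathbf u_k(\mathbf x)$ be the expression inside $[\cdot]^+$ in the $k$th block of $\mathscr T_n(\mathbf x)$, and put $\mathbf v=\mathbf p(n)-\bar{\mathbf p}(n)$. The matrices in (5) are the blocks of the Jacobian of $\mathbf u_k$. Thus (b) gives

$$
\Big\|\frac{d}{dt}\mathbf u_k(\bar{\mathbf p}(n)+t\mathbf v)\Big\|_2\le\beta\|\mathbf v\|\qquad(0\le t\le1).
$$

Integrating, and using that $[\cdot]^+$ is nonexpansive, we get $\|\mathscr T_n(\mathbf p(n))-\mathscr T_n(\bar{\mathbf p}(n))\|\le\beta\|\mathbf v\|$. By (a), this is (6). ∎

*Proof of Theorem 1.* Let $J_n$ be the indicator of $q(n)\ne q(n-1)$. By (2), $J_n=1$ with probability $\theta$ conditionally on any history $q(0),\dots,q(n-1)$. So the $J_n$ are independent Bernoulli variables of mean $\theta$.

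The NE moves by at most $\delta J_n$ on entering slot $n$. Therefore (6) gives

$$
e(n)\le\beta\big(e(n-1)+\delta J_n\big). \tag{11}
$$

Iterating, with the constant $e_0=\max_q\|\mathbf p(0)-\bar{\mathbf p}^{(q)}\|\ge e(0)$, we obtain

$$
e(n)\le\beta^ne_0+\delta S_n,\qquad S_n=\sum_{i=1}^n\beta^iJ_{n+1-i}. \tag{12}
$$

Means and variances of independent variables add, so

$$
\mathbb E S_n\le\frac{\theta\beta}{1-\beta},\qquad
\operatorname{Var}S_n\le\frac{\theta(1-\theta)\beta^2}{1-\beta^2}.
$$

As $\beta^ne_0\to0$, it follows that

$$
\mathrm{EAE}\le\frac{\delta\theta\beta}{1-\beta},\qquad
\mathrm{MSE}\le\delta^2\Big(\frac{\theta(1-\theta)\beta^2}{1-\beta^2}+\frac{\theta^2\beta^2}{(1-\beta)^2}\Big).
$$

With $\theta=1/\overline N$, these are exactly (9). Finally, $\mathbf p(n+1)\notin\mathcal L$ implies $e(n)>\delta$. Markov's inequality gives $P_{\rm Region}\le\mathrm{EAE}/\delta$, which proves (8). ∎

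## Appendix B: Proof of Corollary 1

By (12), $e(n)>\delta$ implies $S_n>t_n$, where $t_n=1-\beta^ne_0/\delta\to1$. If $\beta<1/2$, this is impossible for large $n$, because $S_n\le\beta/(1-\beta)<1$.

For general $\beta$, let $Y_n\ge0$ be the sum of the off-diagonal terms in the expansion of $S_n^2$. The diagonal terms sum to at most $\beta S_n$, so $Y_n\ge S_n(S_n-\beta)$. By independence, $\mathbb EY_n\le\theta^2\beta^2/(1-\beta)^2$. For large $n$, the event $S_n>t_n$ forces $Y_n\ge t_n(t_n-\beta)$, and this threshold tends to $1-\beta$. Markov's inequality completes the proof. ∎

## Appendix C: Proof of Theorem 2

*Part 1.* Put

$$
\mathbf H=-\partial^2_{kk}C_k(\mathbf x),\qquad \mathbf F_j=\operatorname{diag}_s\big(g_{kj}^{(s)}/g_{kk}^{(s)}\big),\qquad t=\|\mathbf I-\mathbf D^{-1}\mathbf H\|_2 .
$$

By (1), $\mathbf H$ is positive definite and $\partial^2_{kj}C_k=-\mathbf H\mathbf F_j$. Also $c_k:=c_k(q)=\sum_{j\ne k}\|\mathbf F_j\|_2$. The triangle inequality gives $\|\mathbf D^{-1}\mathbf H\mathbf F_j\|_2\ge(1-t)\|\mathbf F_j\|_2$. Hence

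$$
\beta_k(\mathbf D;\mathbf x)\ge t+(1-t)c_k=c_k+t(1-c_k).
$$

If $\beta_k<1$, then $t<1$ by (5), and the displayed bound forces $c_k<1$. Conversely, if $c_k<1$, the bound gives $\beta_k>c_k$ unless $t=0$. The case $t=0$ means $\mathbf D=\mathbf H$, and there $\beta_k=c_k$.

*Part 2.* Let $q_m$ be the channel state in stage $m$. By Part 1, every admissible policy has $\phi_m\ge c(q_m)$, whatever powers it generates. A policy that minimizes the modulus in each slot has $\phi_m=c(q_m)$.

The quantities $q_m$, $N_m$, $\delta_{m,m+1}$ and $\tilde e(1)$ do not depend on the policy. The right side of (10) is nondecreasing in $\tilde e(m)$ and $\phi_m$, and remains so after upward rounding. By induction, the slotwise minimizing policy minimizes every $\tilde e(m)$ on every channel path. Since $G$ is nondecreasing, it solves Problem 1. ∎
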